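# Learning Noise-Robust Stabilizer Structure in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stabilizer group of a pure $n$-qubit state survives Pauli noise as the group of Pauli operators that commute with the noisy state. Tang and Steckmann learn this group to accuracy $\varepsilon$ from Bell samples. Their running time is exponential in the nullity bound $t$ unless the noise is weak, and a subsequent improvement still takes $2^t$ time. We remove the exponential factor. With the same measurements, we obtain polynomial time at every fixed depolarizing strength $\lambda<1$ when $t\le n^{1-c}$, or when $t\le(1-c)n$ and $\varepsilon$ is fixed. With joint measurements on many copies, we obtain polynomial time for every $t$, every depolarizing strength below one, and every Pauli channel of error probability below $1/2$. At fixed noise this algorithm uses $O(n+t/\varepsilon)$ copies, which is optimal even without noise. The noise model can also be dropped: a reduction through Slater determinants learns the weak Pauli symmetries of any mixed state in time $\mathrm{poly}(n,1/\varepsilon)$. Finally, if learning parity with noise is hard, no learner that measures a bounded number of copies at a time covers the full parameter range efficiently.

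## I. Introduction

The stabilizer group of a pure state records how much of the state is free of magic. Identify the $n$-qubit Pauli operators, up to phase, with labels $g\in\mathbb F_2^{2n}$, and let $\sigma_g$ be a Hermitian representative. The stabilizer group and the nullity of $\psi=|\psi\rangle\langle\psi|$ are

$$\mathrm{Stab}(\psi)=\{g:\sigma_g|\psi\rangle=\pm|\psi\rangle\},\qquad \nu=n-\dim\mathrm{Stab}(\psi).$$

Once the group is known, a Clifford circuit compresses the state onto $\nu$ qubits. Without noise, the group can be learned approximately in polynomial time, whatever the nullity. Bell difference samples commute with every stabilizer, and linear algebra does the rest [3–5].

Noise changes the kind of symmetry to be learned. A *strong* symmetry of a mixed state satisfies $\sigma_g\rho=\pm\rho$, while a *weak* symmetry only satisfies $\sigma_g\rho\sigma_g=\rho$. Under Pauli noise the stabilizers of $\psi$ remain weak symmetries but generally cease to be strong. Each Bell difference sample then gives a linear equation that may be false.

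Tang and Steckmann [1] introduced the problem of learning these weak symmetries under the promise $\nu\le t$. At constant confidence, their algorithm takes polynomial time for depolarizing strength $\lambda\lesssim\min\{0.159,\,n\varepsilon/4t\}$, and for Pauli channels with $\lambda=O(\varepsilon/t)$. Elsewhere it pays a factor $2^t$ or $4^t$. Zabokritskiy [2] obtained polynomially many copies at every fixed depolarizing strength, still with $2^t$ time.

Two observations remove the exponential factor. First, the directions that these algorithms search exhaustively lie in a quotient where the uncorrupted samples span at most $t$ dimensions. Depolarizing noise fills $n-t$ further dimensions, so it can be filtered out algebraically. Second, a weak symmetry of $\rho$ preserves each spectral subspace of $\rho$. It is therefore a strong symmetry of the Slater determinant that fills the subspace. We prepare the relevant determinants from copies of $\rho$ and apply a noise-free learner to them.

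## II. Summary of Results

### A. Problem Setup

#### 1. Approximate weak stabilizers

Let $\langle\cdot,\cdot\rangle$ be the symplectic form on labels, and let $C(H)$ be the symplectic complement of a subspace $H$. Write $\mathcal T_H(\rho)=\mathbb E_{g\in H}\,\sigma_g\rho\sigma_g$. The accuracy measure of Ref. [1] is the *purity loss*

$$\Delta\gamma_\rho(H)=\operatorname{tr}\rho^2-\operatorname{tr}\mathcal T_H(\rho)^2=2^{-n}\!\!\sum_{x\notin C(H)}\!\operatorname{tr}(\rho\sigma_x)^2=\tfrac12\,\mathbb E_{g\in H}\|\rho-\sigma_g\rho\sigma_g\|_2^2. \tag{1}$$

Here $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and the equalities follow by expanding $\rho$ in Paulis. The sum over labels shows that the loss is monotone in $H$ and subadditive under $H+H'$. For a pure state,

$$\Delta\gamma_\psi(H)=\mathbb E_{g\in H}\bigl(1-\langle\sigma_g\rangle_\psi^2\bigr). \tag{2}$$

The *weak stabilizer* $S$ of $\rho$ is its group of weak Pauli symmetries.

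#### 2. Noise model

We consider $\rho=\mathcal E(\psi)$ for two classes of channels.

- *Global depolarizing noise:* $\rho=(1-\lambda)\psi+\lambda I/2^n$ with $\lambda<1$. Set $\Gamma=1-\lambda$.
- *Pauli noise:* $\rho=\sum_xq_x\sigma_x\psi\sigma_x$ with unknown probabilities $q_x$ and $1-q_0\le\lambda<1/2$. Set $\Gamma=1-2\lambda$.

Either channel multiplies each Pauli coefficient by a *fidelity* in $[\Gamma,1]$. Hence $S=\mathrm{Stab}(\psi)$ and $\Delta\gamma_\rho\le\Delta\gamma_\psi$. For depolarizing noise, $\Delta\gamma_\rho=(1-\lambda)^2\Delta\gamma_\psi$.

#### 3. Problem definition

**Problem II.1** ([1]). The input consists of $\lambda$, a bound $1\le t<n$ on the nullity of $\psi$, parameters $\varepsilon,\delta\in(0,1/4]$, and copies of $\rho=\mathcal E(\psi)$. With probability at least $1-\delta$, output a commuting group $\tilde S$ with $S\subseteq\tilde S$ and $\Delta\gamma_\rho(\tilde S)\le\varepsilon$.

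We distinguish three kinds of access. A *Bell learner* sees only outcomes of Bell measurements on pairs of copies, as in Refs. [1, 2]. A *$k$-copy learner* adaptively measures $k$ copies at a time and keeps only classical memory between measurements. A *joint learner* may run any quantum circuit on its copies. In all three cases the learner's own operations are noiseless.

### B. Main Results

#### 1. Algorithms

The Bell learner filters its samples twice, the second time modulo the span found in the first pass. The joint learners first sort the copies by the eigenvalues of $\rho$. They then Bell-sample either the top eigenvector or a product of Slater determinants. None of the algorithms needs a verifier.

#### 2. Guarantees

The first theorem uses exactly the measurements of Refs. [1, 2].

**Theorem II.2 (Bell samples only).** *Fix $c\in(0,1)$. For depolarizing noise and $t\le(1-c)n$, a Bell learner solves Problem II.1 with $\mathrm{poly}(K,\log(1/\delta))$ samples and time, where*

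$$K=n^{\log_2\frac{2}{1-\lambda}}\;\varepsilon^{-1}\,\Bigl(1+\frac\lambda\varepsilon\Bigr)^{\log(t+1)/\log(n/t)}$$

*and the polynomial depends only on $c$. In particular, for every fixed $\lambda<1$, the cost is $\mathrm{poly}(n,1/\varepsilon,\log(1/\delta))$ if $t\le n^{1-c}$ or if $\lambda\le\varepsilon\,(n/t)^{O(1)}$.*

The last condition includes every fixed $\varepsilon$. Joint measurements remove the remaining restrictions.

**Theorem II.3 (All nullities, optimal copies).** *For both noise classes and every $t$, a joint learner solves Problem II.1 using*

$$O\bigl(\Gamma^{-4}(n+t/\varepsilon)\log(1/\delta)\bigr)$$

*copies, in time polynomial in this number. Conversely, under depolarizing noise with $0\le\lambda<1$ and $\varepsilon\le(1-\lambda)^2/6$, every learner needs $\Omega(n+(1-\lambda)^2t/\varepsilon)$ copies.*

Polynomial time does not require any promise on the state.

**Theorem II.4 (Arbitrary mixed states).** *Let $\rho$ be any $n$-qubit state, with weak stabilizer $S$. With probability at least $1-\delta$, a joint learner finds a subspace $\tilde S\supseteq S$ with $\Delta\gamma_\rho(\tilde S)\le\varepsilon$. It uses $O(n\varepsilon^{-5}\log(n/\varepsilon)\log(1/\delta))$ copies and time polynomial in this number.*

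In this theorem $S$, and hence $\tilde S$, need not be commuting.

For the last result, $\mathrm{LPN}(t,p)$ denotes learning parity with noise. The task is to recover $s\in\mathbb F_2^t$ from independent samples $(x,\,x\cdot s+e)$, where $x$ is uniform and $e\sim\mathrm{Bernoulli}(p)$.

**Theorem II.5 (Limits of bounded-copy measurements).** *Consider Problem II.1 either for depolarizing noise with $n=t+1$, or for Pauli noise with $t<n\le\mathrm{poly}(t)$.*

*(a) If $1/\mathrm{poly}(t)\le\lambda\le\varepsilon\le1/20$, a polynomial-time Bell learner yields a polynomial-time algorithm for $\mathrm{LPN}(t,\lambda/(44\varepsilon))$.*

*(b) For all constants $k$, $\lambda>0$ and $\varepsilon\le(1-\lambda)^2/5$, there is a constant $p>0$ such that a polynomial-time $k$-copy learner yields a polynomial-time quantum algorithm for $\mathrm{LPN}(t,p)$.*

#### 3. Discussion

Table I compares the guarantees. In the Bell model, Theorem II.2 removes the factor $2^t$ of Ref. [2] for all $t\le n^{1-c}$. Theorems II.3 and II.4 use stronger measurements than Refs. [1, 2]. By Theorem II.5(b), stronger measurements are unavoidable if constant-noise LPN is hard for quantum computers.

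| Result | Access | Promise | Copies | Time |
|---|---|---|---|---|
| [1], clean | Bell | depolarizing $\lambda\lesssim\min\{0.159,n\varepsilon/4t\}$; Pauli $\lambda=O(\varepsilon/t)$ | poly | poly |
| [1], intermediate | Bell | depolarizing $\lambda\lesssim0.159$; Pauli $\lambda=O(1/t)$ | poly | $2^t$ poly |
| [1], noisy | Bell | depolarizing $\lambda<1$; Pauli $\lambda<1/2$ | $4^t$ poly | $4^t$ poly |
| [2] | Bell | depolarizing $\lambda<1$ | poly | $2^t$ poly |
| Theorem II.2 | Bell | depolarizing $\lambda<1$, $t\le n^{1-c}$ | poly | poly |
| Theorem II.3 | joint | depolarizing $\lambda<1$; Pauli $\lambda<1/2$ | $\Theta(n+t/\varepsilon)$ | poly |
| Theorem II.4 | joint | none | $\tilde O(n/\varepsilon^5)$ | poly |

*Table I. Costs at constant confidence, with $\Gamma$ bounded below by a constant.*

Tang and Steckmann ask whether their $1/t$ thresholds for Pauli channels are fundamental. For polynomial time, the answer depends on the measurements. If LPN is hard at noise rate $t^{-1+c}$ for every $c\in(0,1)$, Theorem II.5(a) shows that Bell learners cannot improve $\lambda\approx\varepsilon/t$ by any power of $t$. Joint learners tolerate every $\lambda<1/2$.

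Agnostic learners for low-nullity states [6, 7] solve a different problem, at a cost exponential in $t$. The state hidden subgroup algorithms of Refs. [8, 9] require strong symmetry. Ref. [9] also relates weak symmetry learning to learning the symmetries of a subspace. Gheorghiu et al. [10] prove that a mixed-state hidden subgroup problem is QSZK-hard, by reduction from distinguishing states in trace distance. This is consistent with Theorem II.4, which uses the Hilbert–Schmidt norm and is vacuous for states of purity below $\varepsilon$.

Several of our tools come from earlier work.

- The polynomial filter is due to Chen, De and Vijayaraghavan [11], with a rank bound from Refs. [12, 13]. Zabokritskiy [2, Sec. 4] already applies it once to Bell samples and then searches for $2^t$ steps. We add an approximate-span guarantee for nonuniform samples and the second pass, which replaces that search.
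- Purity amplification goes back to Refs. [14, 15], and dimension-independent bounds appear in Refs. [16, 17]. For depolarizing noise, the upper bound in Theorem II.3 amounts to combining multi-output amplification [16] with the noise-free learner. Under Pauli noise the amplified state is not $\psi$, and Lemma VI.1 is needed.
- Our sorting lemma is an elementary variant of purity amplification that tolerates degenerate spectra. It uses the principle that swaps with fresh copies simulate the operator $\rho$ [18].
- Bene Watts et al. [19] prepare antisymmetric states from copies of a mixed state. Lemma VI.3 is a simple procedure of this type, included for completeness. Our contribution there is the reduction from weak to strong symmetry.
- The hardness proof uses the encoding of LPN as a mixture of subspaces [11], a Haar-averaging argument in the spirit of Ref. [20], and a simulation of dependent noise related to Ref. [21].

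### C. Organization

Section III collects facts about Bell sampling and confidence amplification. Section IV analyzes the filter, Section V the sorting measurement, and Section VI the passage from weak to strong symmetries. Section VII assembles the three learners, and Section VIII proves the lower bounds.

## III. Preliminaries

### A. Bell Difference Sampling

A *register* consists of $n$ qubits. The Bell measurement on two registers returns a label $x$. Its outcome state is an eigenvector of every $\sigma_g\otimes\sigma_g$, with eigenvalue $(-1)^{\langle g,x\rangle}$ times a sign that depends only on $g$.

Let $\omega$ be a state on $m$ registers, and take four copies. Bell-measure corresponding registers of the first two copies, do the same for the last two, and add all $2m$ labels. The extra signs cancel, so the resulting *difference sample* $b$ satisfies

$$\mathbb E\,(-1)^{\langle g,b\rangle}=\operatorname{tr}(\omega\,\sigma_g^{\otimes m})^4 . \tag{3}$$

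For $m=1$ this is ordinary Bell difference sampling, and we write $P_\omega$ for the law of $b$. Under depolarizing noise, Eq. (3) gives

$$P_\rho=wP_\psi+(1-w)\,\mathrm{Unif},\qquad w=(1-\lambda)^4. \tag{4}$$

### B. Noise-Free Stabilizer Learning

The following facts are standard [1, 4, 5].

**Lemma III.1.** *Let $\psi$ be pure, with stabilizer group $S$ and nullity $\nu$.*

*(a) $P_\psi$ is supported on $C(S)$, which has dimension $n+\nu$.*

*(b) Every subspace $W$ satisfies $\Delta\gamma_\psi(C(W))\le1-P_\psi(W)$.*

*(c) If $\Delta\gamma_\psi(H)<1/2$, then $H$ is commuting.*

*(d) The expected number of samples from $P_\psi$ until their span $W$ satisfies $\Delta\gamma_\psi(C(W))\le\varepsilon$ is at most $2n+\nu/\varepsilon$.*

*Proof.* Part (a) follows from Eq. (3). Averaging Eq. (3) over $C(W)$ gives $P_\psi(W)=\mathbb E_{g\in C(W)}\langle\sigma_g\rangle^4$, and Eq. (2) then gives (b).

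If $g,h\in H$ anticommute, then $\sigma_g,\sigma_h,\sigma_{g+h}$ anticommute pairwise, so their squared expectations sum to at most one. The group generated by $g$ and $h$ thus has loss at least $1/2$, which proves (c).

While $\dim W<n$, the group $C(W)$ is not commuting. By (b) and (c), the next sample enlarges $W$ with probability at least $1/2$. At most $\nu$ enlargements are possible after that, and each has probability at least $\varepsilon$ while the loss exceeds $\varepsilon$. This proves (d). ∎

Call $H$ *$\varepsilon$-correct for a state $\omega$* if it contains the weak stabilizer of $\omega$ and $\Delta\gamma_\omega(H)\le\varepsilon$. By part (c), a group that is $\varepsilon$-correct for $\psi$ solves Problem II.1.

### C. Boosting the Confidence

**Lemma III.2 (Majority of subspaces).** *Suppose at least two thirds of $H_1,\dots,H_R$ are $\varepsilon$-correct for $\omega$. Then a $2\varepsilon$-correct group can be computed from them in time $\mathrm{poly}(n,R)$.*

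*Proof.* Let $S$ be the weak stabilizer of $\omega$, and put $W_i=C(H_i)$. Define $T_{i,0}=\mathbb F_2^{2n}$, $T_{0,j}=\{0\}$ for $j\ge1$, and

$$T_{i,j}=T_{i-1,j}+(T_{i-1,j-1}\cap W_i).$$

Induction on $i$ gives two properties.

1. $T_{i,j}$ contains every label that lies in at least $j$ of $W_1,\dots,W_i$.
2. If fewer than $j$ of $W_1,\dots,W_i$ fail to lie in $C(S)$, then $T_{i,j}\subseteq C(S)$.

For the second summand in property 2, either $W_i\subseteq C(S)$ or the induction hypothesis applies to $T_{i-1,j-1}$.

Take $j=\lfloor R/3\rfloor+1$ and output $C(T_{R,j})$. It contains $S$ by property 2. By property 1, a label outside $T_{R,j}$ lies in at most $R/3$ of the $W_i$, so at least half of the correct $W_i$ miss it. Summing the label weights in Eq. (1) bounds the loss by $2\varepsilon$. ∎

It therefore suffices to design a single *run* that is $\varepsilon/2$-correct with probability at least $0.7$. By Hoeffding's inequality, $O(\log(1/\delta))$ independent runs then give confidence $1-\delta$.

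## IV. Filtering Bell Samples

For $x\in\mathbb F_2^N$, let the *lift* $\Phi_k(x)$ list the values at $x$ of all multilinear monomials of degree at most $k$. Write $\binom d{\le k}=\sum_{j\le k}\binom dj$. The lifts of a $d$-dimensional subspace span at most $\binom d{\le k}$ dimensions. We also use the following converse.

**Rank bound** ([12, 13]; see [11, Lemma 19]). *If $a$ is an integer and $A\subseteq\mathbb F_2^N$ has at least $2^a$ elements, then $\Phi_k(A)$ spans at least $\binom a{\le k}$ dimensions.*

The *degree-$k$ filter* takes samples $x_1,\dots,x_m$ and keeps $x_i$ if $\Phi_k(x_i)$ lies in the span of the other lifted samples. It outputs the span $W$ of the samples it keeps.

The filter runs in time $\mathrm{poly}(N,m)$ for every $k\le N$. To see this, let $R_j\subseteq\mathbb F_2^m$ consist of the evaluations on the samples of polynomials of degree at most $j$. Sample $i$ is discarded exactly when the $i$th unit vector lies in $R_k$. The space $R_{j+1}$ is spanned by a basis of $R_j$ together with its entrywise products with the $N$ coordinate functions.

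**Lemma IV.1 (Approximate span).** *Let $P$ be any distribution on a subspace $V\subseteq\mathbb F_2^N$ with $\dim V\le d$, where $1\le d<N$. For $w,\varepsilon\in(0,1]$, put*

$$\Lambda=1+\frac{2^{11}(1-w)}{w\varepsilon},\qquad k_0=1+\Bigl\lfloor\frac{4\ln\Lambda}{\ln(N/d)}\Bigr\rfloor .$$

*Take $k=k_0$ if $k_0\le d$, and $k=N$ otherwise. Set $D=\binom d{\le k}$, so that $D\le(d+1)^{k_0}$, and $m=\lceil32D/(w\varepsilon)\rceil$. Suppose that*

$$32m\le2^{\lfloor(N-d)/2\rfloor}. \tag{5}$$

*Then, on $m$ samples from $wP+(1-w)\mathrm{Unif}$, the filter outputs $W\subseteq V$ with $P(W)\ge1-\varepsilon$, with probability at least $7/8$.*

*Proof idea.* A uniform sample rarely takes part in a linear dependence among the lifts. In contrast, all but $D$ of the samples from $P$ do.

*Proof.* Call a sample good if it comes from the component $P$, and bad otherwise. Let $a=\lceil(N+d)/2\rceil$, so that $a/d\ge\sqrt{N/d}$ and $a-d\ge N-a=\lfloor(N-d)/2\rfloor$.

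*The degree is large enough.* We claim that $\binom a{\le k}>\Lambda D$. If $k_0\le d$, give $j\in\{0,\dots,k\}$ probability $\binom dj/D$. Its mean is at least $k/2$, because $\binom dj\le\binom d{k-j}$ for $j\le k/2$. Since $\binom aj\ge(a/d)^j\binom dj$, Jensen's inequality gives

$$\binom a{\le k}\Big/D\ge(a/d)^{k/2}\ge(N/d)^{k/4}>\Lambda .$$

If $k_0>d$, the ratio equals $2^{a-d}\ge32m\ge2^{11}/(w\varepsilon)>\Lambda$, where we used $D\ge2$.

*Bad samples are discarded.* By Markov's inequality, there are at most $32(1-w)m$ bad samples, except with probability $1/32$. In that case all the lifts together have rank at most $D+32(1-w)m\le\Lambda D$.

Let $A_i$ be the set of points whose lifts lie in the span of the lifted samples other than the $i$th. On the event just described, the rank bound gives $|A_i|<2^a$ for all $i$. A bad sample $x_i$ is uniform and independent of $A_i$. Hence the probability that $x_i$ is bad, $|A_i|<2^a$ and $x_i\in A_i$ is at most $2^{a-N}$. By Eq. (5), these probabilities sum to at most $1/32$.

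*Enough good samples are kept.* The lifts of the discarded samples are linearly independent, so at most $D$ good samples are discarded. Let $f$ be a linear functional on $V$ with $P(f=1)\ge\varepsilon/2$. The number of good samples with $f=1$ has mean at least $16D$. By the Chernoff bound it exceeds $D$, except with probability $e^{-2D}$. Since $D\ge d+1$, a union bound over $f$ costs at most $2^de^{-2D}<1/16$.

*Conclusion.* Outside these failure events, $W\subseteq V$, and every functional on $V$ that vanishes on $W$ has $P(f=1)<\varepsilon/2$. Averaging over these functionals gives $1-P(W)=2\,\mathbb E_fP(f=1)\le\varepsilon$. ∎

## V. Sorting Copies by Eigenvalue

Write $\rho=\sum_ip_i|i\rangle\langle i|$, and let $\Pi_\theta$ project onto the eigenvalues greater than $\theta$. Fix thresholds $\theta_1,\dots,\theta_M$, none of them an eigenvalue. *Ideal sorting* takes $M$ copies and measures the $k$th with $\{\Pi_{\theta_k},I-\Pi_{\theta_k}\}$. It outputs the $M$ registers and flags those that gave the first outcome. We approximate this measurement without knowing $\rho$.

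Let $F_{jl}$ swap registers $j$ and $l$. The Jucys–Murphy operators $X_l=\sum_{j<l}F_{jl}$ commute with one another and have integer eigenvalues of modulus less than $l$ [22]. Phase estimation of $\exp(2\pi iX_l/2^b)$, with $2l\le2^b<4l$, therefore measures $X_l$ exactly. Since $X_l$ is a sum of swaps, Trotter's formula implements this measurement to error $\beta$ with $\mathrm{poly}(n,l,1/\beta)$ gates. Below we prove success probability $3/4$ for runs with exact measurements. Compiling a run to total error $1/20$ leaves the required $0.7$.

*Swap sorting* takes $M_0+M$ copies. For each $k\le M$ it measures

$$Y_k=\frac{X_{M_0+k}}{M_0+k-1}$$

and flags register $M_0+k$ if the result exceeds $\theta_k$. It then discards the first $M_0$ registers.

**Lemma V.1 (Sorting).** *The outputs of swap sorting and ideal sorting, including the flags, are within trace distance $\sqrt{2\xi}$, where*

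$$\xi=\frac1{M_0}\sum_{k=1}^M\sum_i\frac{p_i}{(p_i-\theta_k)^2}.$$

*Proof idea.* The operator $Y_k$ estimates the eigenvalue carried by its register, with variance at most $1/M_0$. The input commutes with every $Y_k$, so a classical union bound controls all the registers together.

*Proof.* Assume $\xi<1$, and let $R=\rho^{\otimes(M_0+M)}$. It commutes with all permutations of the registers, and hence with every $Y_k$. Let $E_f$ and $Q_f$ be the projectors onto flag pattern $f\in\{0,1\}^M$ for swap sorting and ideal sorting, respectively. Since $R$ commutes with the $Y_k$, measuring them and remembering only $f$ leaves the unnormalized state $E_fRE_f$. Also $RE_f\ge0$, so

$$q(f,f')=\operatorname{tr}(RE_fQ_{f'})$$

is a probability distribution.

*One register.* Suppose register $l=M_0+k$ holds $|i\rangle$ and the others hold $\rho$. Each $F_{jl}$ then has expectation $p_i$, and $F_{jl}F_{j'l}$ has expectation $\langle i|\rho^2|i\rangle=p_i^2$ for $j\ne j'$. Thus $Y_k$ has mean $p_i$ and variance $(1-p_i^2)/(l-1)\le1/M_0$.

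The marginal of $(f_k,f'_k)$ under $q$ is obtained by drawing $i$ with probability $p_i$, setting $f'_k=1$ if $p_i>\theta_k$, and measuring $Y_k$ in the state just described. Chebyshev's inequality and a union bound over $k$ give $\Pr_q[f\ne f']\le\xi$.

*All registers.* View matrices as vectors under the Hilbert–Schmidt inner product. The two outputs have purifications

$$\sum_f|f\rangle|f\rangle\otimes E_f\sqrt R\qquad\text{and}\qquad\sum_f|f\rangle|f\rangle\otimes Q_f\sqrt R .$$

Their overlap is $\sum_fq(f,f)\ge1-\xi$. The trace distance is therefore at most $\sqrt{1-(1-\xi)^2}\le\sqrt{2\xi}$. ∎

## VI. From Weak to Strong Symmetries

### A. The Top Eigenvector under Pauli Noise

Under Pauli noise, the largest eigenvalue of $\rho$ is at least $1-\lambda$ and all others are at most $\lambda$. The top eigenvector $\phi$ is thus unique, and every weak symmetry of $\rho$ stabilizes it. However, $\phi$ generally differs from $\psi$. We must show that it acquires no spurious approximate stabilizers.

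**Lemma VI.1 (Stability of the top eigenvector).** *Under Pauli noise with $\lambda<1/2$, every subspace $H$ satisfies*

$$\Delta\gamma_\phi(H)\ge(1-2\lambda)^2\,\Delta\gamma_\psi(H).$$

*In particular, $\mathrm{Stab}(\phi)=\mathrm{Stab}(\psi)$.*

*Proof idea.* Under the rotation generated by a Pauli, every pure component of $\rho$ moves at the same speed. The heaviest component $\psi$ outweighs all the others, so they cannot cancel its pull on $\phi$.

*Proof.* Write $\rho=(1-\lambda)(\psi+\kappa\omega)$. Here $\kappa=\lambda/(1-\lambda)<1$, and $\omega$ is a mixture of Pauli conjugates $\chi$ of $\psi$. For Hermitian $h$, let $s_\chi(h)=\|(h-\langle h\rangle_\chi)|\chi\rangle\|$ be its standard deviation. This is a seminorm in $h$, bounded by the operator norm.

*Comparing weights.* Put $\alpha=|\langle\phi|\psi\rangle|^2$ and $\beta=\kappa\langle\phi|\omega|\phi\rangle$. The top eigenvalue of $\psi+\kappa\omega$ is $\alpha+\beta$, so $\alpha+\beta\ge1$. If a projector $\Pi'$ annihilates $|\phi\rangle$, then $\Pi'\psi|\phi\rangle=-\kappa\Pi'\omega|\phi\rangle$. Taking squared norms and applying Cauchy–Schwarz gives

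$$\alpha\operatorname{tr}(\Pi'\psi)\le\kappa\beta\operatorname{tr}(\Pi'\omega). \tag{6}$$

For $\Pi'=I-\phi$, this reads $\alpha(1-\alpha)\le\beta(\kappa-\beta)$. If $\beta>\alpha$, it would follow that $\alpha(1-\alpha)<\beta(1-\beta)$, that is, $(\beta-\alpha)(1-\alpha-\beta)>0$. This contradicts $\alpha+\beta\ge1$. Hence $\beta\le\alpha$ and $\alpha\ge1/2$. Eq. (6) now yields

$$\operatorname{tr}(\Pi\omega)\le\operatorname{tr}(\Pi\psi)\quad\text{for every projector with }\Pi|\phi\rangle=|\phi\rangle. \tag{7}$$

*Observables that annihilate $\phi$.* We claim that, for Hermitian $h$,

$$h|\phi\rangle=0\quad\Longrightarrow\quad s_\psi(h)\le\kappa\max_\chi s_\chi(h). \tag{8}$$

Choose phases so that $\langle\phi|\psi\rangle=\sqrt\alpha$, and let $|u\rangle=(h-\langle h\rangle_\psi)|\psi\rangle$. We may assume $u\ne0$. This vector is orthogonal to $\psi$, so it is not parallel to $\phi$. Its overlap with $\phi$ is the real number $-\langle h\rangle_\psi\sqrt\alpha$. Thus $|u\rangle=a|\phi\rangle+b|z\rangle$ with $a$ real, $b>0$, and $z$ a unit vector orthogonal to $\phi$.

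Let $J=|z\rangle\langle\phi|-|\phi\rangle\langle z|$, and let $\Pi=J^\dagger J$ be the projector onto $\operatorname{span}\{\phi,z\}$. From $\langle u|\psi\rangle=0$ we get $\langle z|\psi\rangle=-a\sqrt\alpha/b$, and hence $J|\psi\rangle=(\sqrt\alpha/b)|u\rangle$. Since $J$ is anti-Hermitian, every unit vector $\chi$ satisfies

$$\bigl|\operatorname{Re}\langle\chi|hJ|\chi\rangle\bigr|=\bigl|\operatorname{Re}\langle\chi|(h-\langle h\rangle_\chi)J|\chi\rangle\bigr|\le s_\chi(h)\sqrt{\operatorname{tr}(\Pi\chi)},$$

with equality for $\chi=\psi$. Moreover, $\operatorname{tr}(\rho hJ)=\langle\phi|\rho h|z\rangle-\langle z|\rho h|\phi\rangle=0$. Expanding $\rho$ and using concavity of the square root gives

$$s_\psi(h)\sqrt{\operatorname{tr}(\Pi\psi)}\le\kappa\max_\chi s_\chi(h)\,\sqrt{\operatorname{tr}(\Pi\omega)}.$$

Together with Eq. (7), this proves Eq. (8).

*Pauli observables.* Fix $g$, and put $s=s_\psi(\sigma_g)$ and $s'=s_\phi(\sigma_g)$. Every Pauli conjugate of $\psi$ also has $s_\chi(\sigma_g)=s$. The operator $B=(I-\phi)\sigma_g\phi+\phi\sigma_g(I-\phi)$ has norm $s'$, and $h=\sigma_g-B-\langle\sigma_g\rangle_\phi I$ annihilates $|\phi\rangle$. Eq. (8) gives $s-s'\le\kappa(s+s')$, which is equivalent to $s'\ge(1-2\lambda)s$. Squaring and averaging over $g\in H$ proves the lemma, by Eq. (2). ∎

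### B. Slater Determinants

For a general state, a weak symmetry may mix degenerate eigenvectors, so we work with whole spectral subspaces. Given a projector $\Pi$ of rank $r$, let $\Psi_\Pi$ be the unique antisymmetric state of $r$ registers in the range of $\Pi$. For $r=0$ it is the empty state.

Fix $\eta\in(0,1]$ and an offset $u\in[0,1]$. For the integers $1\le j\le1/\eta$, define

$$\theta_j=(j+u)\eta,\qquad\Pi_j=\Pi_{\theta_j},\qquad\Psi=\bigotimes_j\Psi_{\Pi_j}. \tag{9}$$

Let $m$ be the number of registers of $\Psi$.

**Lemma VI.2 (Weak symmetries become strong).** *Let $U$ be any $n$-qubit unitary.*

*(a) If $U\rho U^\dagger=\rho$, then $|\langle\Psi|U^{\otimes m}|\Psi\rangle|=1$.*

*(b) If $\|\rho-U\rho U^\dagger\|_2^2\ge18\eta$, then $|\langle\Psi|U^{\otimes m}|\Psi\rangle|^2\le1/e$.*

*Proof.* For an orthonormal basis $v_1,\dots,v_r$ of the range of $\Pi$, we have $\langle\Psi_\Pi|U^{\otimes r}|\Psi_\Pi\rangle=\det(\langle v_a|U|v_b\rangle)_{a,b}$. If $U$ commutes with $\rho$, this matrix is unitary for each $\Pi_j$, which proves (a).

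In general, let $s_1,\dots,s_r$ be the singular values of the matrix. Then $\sum_a(1-s_a^2)=r-\operatorname{tr}(\Pi U\Pi U^\dagger)=\frac12\|\Pi-U\Pi U^\dagger\|_2^2$. The inequality $y\le e^{-(1-y)}$ therefore gives

$$|\langle\Psi|U^{\otimes m}|\Psi\rangle|^2\le\exp\Bigl(-\tfrac12\sum_j\|\Pi_j-U\Pi_jU^\dagger\|_2^2\Bigr). \tag{10}$$

The operator $\rho'=\eta\sum_j\Pi_j$ rounds each eigenvalue of $\rho$ down by at most $2\eta$. Hence $\|\rho-\rho'\|_2^2\le2\eta\operatorname{tr}(\rho-\rho')\le2\eta$. Under the hypothesis of (b), the triangle inequality gives $\|\rho'-U\rho'U^\dagger\|_2\ge\sqrt{18\eta}-2\sqrt{2\eta}=\sqrt{2\eta}$. There are at most $1/\eta$ levels, so Cauchy–Schwarz yields

$$2\eta\le\|\rho'-U\rho'U^\dagger\|_2^2\le\eta\sum_j\|\Pi_j-U\Pi_jU^\dagger\|_2^2 .$$

Substituting into Eq. (10) proves (b). ∎

**Lemma VI.3 (Filling a spectral subspace).** *From $L$ copies ideally sorted at threshold $\theta$, a polynomial-time procedure prepares $\Psi_{\Pi_\theta}$ with failure probability at most $\theta^{-1}e^{-\theta^2L}$. It does not need to know the rank of $\Pi_\theta$.*

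*Proof.* Write $\Pi=\Pi_\theta$, and let $r\le1/\theta$ be its rank. Maintain a memory of $l$ registers, initially with $l=0$. Its state is supported on the antisymmetric subspace of $(\operatorname{ran}\Pi)^{\otimes l}$.

Append each flagged copy to the memory and measure $X_{l+1}$. On states antisymmetric in the first $l$ registers, $(I-X_{l+1})/(l+1)$ is the projector onto the fully antisymmetric states. Keep the new register if this projection succeeds, and discard it otherwise. Both outcomes preserve the support condition, because $X_{l+1}$ commutes with $\Pi^{\otimes(l+1)}$ and with permutations of the first $l$ registers.

Condition on the history, and let $G$ be the sum of the $l$ one-register marginals of the memory. Appending a pure state $v$ would succeed with probability $(1-\langle v|G|v\rangle)/(l+1)$, so $G\le I$. As $G$ is supported in the range of $\Pi$, the operator $\Pi-G$ is positive semidefinite with trace $r-l$. For $l<r$, the next copy is therefore flagged and kept with probability

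$$\frac{\operatorname{tr}[(\Pi-G)\rho]}{l+1}\ge\frac{\theta(r-l)}{r}\ge\theta^2(r-l).$$

Each copy thus multiplies the expectation of $r-l$ by at most $1-\theta^2$. After $L$ copies, $\Pr[l<r]\le re^{-\theta^2L}$. Once $l=r$, the memory equals $\Psi_\Pi$ and no further register can be kept. ∎

## VII. End-to-End Guarantees

### A. Guarantees from Bell Samples Alone

*Proof of Theorem II.2.* We describe one run. By Eq. (4) and Lemma III.1(a), the difference samples have the form required by Lemma IV.1, with $V=C(S)$.

*First pass.* Apply Lemma IV.1 with $N=2n$, $d=n+t$ and accuracy $1/4$. With probability at least $7/8$, we obtain $W_0\subseteq C(S)$ with $P_\psi(W_0)\ge3/4$. By Lemma III.1(b,c), the group $C(W_0)$ is then commuting, so $n\le\dim W_0\le n+t$. If the dimension is outside this range, end the run with an arbitrary output.

*Second pass.* Reduce fresh samples modulo $W_0$. The uniform component stays uniform. The new dimensions are $N=2n-\dim W_0$ and $d=n+t-\dim W_0\le t$. If $d=0$, output $C(W_0)=S$. Otherwise,

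$$N/d=1+(n-t)/d\ge n/t .$$

Apply Lemma IV.1 with accuracy $\varepsilon/2$, and let $W$ be the preimage of its output. With probability at least $3/4$ over both passes, $W\subseteq C(S)$ and $P_\psi(W)\ge1-\varepsilon/2$. The output $C(W)$ is then $\varepsilon/2$-correct for $\psi$, by Lemma III.1(b).

*Cost.* In the first pass, $\Lambda\le2^{13}/w$ and $\ln(N/d)\ge c/2$, so $D\le(2n)^{1+(8/c)\ln(2^{13}/w)}$. In the second pass, $1-w\le4\lambda$ gives

$$D\le(t+1)\Bigl[\frac{2^{14}}w\Bigl(1+\frac\lambda\varepsilon\Bigr)\Bigr]^{4\ln(t+1)/\ln(n/t)} .$$

Since $\ln(n/t)\ge c$, both passes have $m\le\mathrm{poly}(K)$.

*When Eq. (5) fails.* Both passes have $N-d=n-t\ge cn$. If Eq. (5) fails in either, then $4^n\le(64m)^{4/c}\le\mathrm{poly}(K)$, so the run can afford an exhaustive search instead.

By Eqs. (3) and (4), $\mathrm{poly}(n/(w\varepsilon))$ samples estimate every $\langle\sigma_g\rangle_\psi^4$ to within $\varepsilon/(8n)$, with probability at least $3/4$. Output the span of the labels whose estimates are at least $1-\varepsilon/(8n)$. This span contains $S$. It is generated by at most $2n$ labels, each of loss at most $\varepsilon/(8n)$, so its loss is at most $\varepsilon/4$.

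Lemma III.2 completes the proof. ∎

### B. Guarantees under Depolarizing and Pauli Noise

*Proof of the upper bound in Theorem II.3.* For Pauli noise, put $\theta=1/2$ and $\varepsilon'=\Gamma^2\varepsilon/2$. For depolarizing noise, where the top eigenvector is $\phi=\psi$, put $\theta=\lambda2^{-n}+\Gamma/2$ and $\varepsilon'=\varepsilon/2$. In both cases $\Pi_\theta=\phi$, the top eigenvalue is at least $1-\lambda$, and every eigenvalue is at distance at least $\Gamma/2$ from $\theta$.

One run applies swap sorting with all thresholds equal to $\theta$, and with

$$M=\Bigl\lceil\frac{32(2n+t/\varepsilon')}{1-\lambda}\Bigr\rceil,\qquad M_0=\Bigl\lceil\frac{512M}{\Gamma^2}\Bigr\rceil .$$

It groups the flagged registers in fours and takes a difference sample from each group. It outputs $C(W)$, where $W$ is the span of the samples.

Under ideal sorting, each flagged register is exactly $\phi$, whose stabilizer group is $S$. Hence $S\subseteq C(W)$. By Lemma III.1(d), the expected number of sorted copies needed to reach $\Delta\gamma_\phi(C(W))\le\varepsilon'$ is at most $4(2n+t/\varepsilon')/(1-\lambda)\le M/8$. Thus $M$ copies suffice with probability at least $7/8$. In that case $\Delta\gamma_\psi(C(W))\le\varepsilon/2$, using Lemma VI.1 for Pauli noise.

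In Lemma V.1 we have $\xi\le4M/(M_0\Gamma^2)\le1/128$, so swap sorting adds at most $1/8$ to the failure probability. The run uses $M_0+M=O(\Gamma^{-4}(n+t/\varepsilon))$ copies, and Lemma III.2 completes the proof. ∎

### C. Guarantees for Arbitrary Mixed States

*Proof idea.* Lemma VI.2 gives a constant gap, so $O(n)$ difference samples of $\Psi$ suffice. A random offset keeps the thresholds away from the unknown spectrum.

*Proof of Theorem II.4.* Draw $u$ uniformly from $[0,1]$, and use Eq. (9) with

$$\eta=\frac\varepsilon{18},\qquad T=4n+10,\qquad\ell=\ln\frac{128T}{\eta^2},\qquad L_j=\Bigl\lceil\frac\ell{\theta_j^2}\Bigr\rceil\le\frac{2\ell}{(j\eta)^2}.$$

A run makes one call to swap sorting, with $M_0=\lceil2^{23}T\ell/\eta^5\rceil$ and with $4TL_j$ copies at each threshold $\theta_j$. It applies Lemma VI.3 to prepare $4T$ copies of $\Psi$, and stops with an arbitrary output if their register counts disagree. It then takes $T$ difference samples and outputs the group of labels that commute with all of them. Since $M=O(T\ell/\eta^2)$, the run uses $O(n\varepsilon^{-5}\log(n/\varepsilon))$ copies.

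*The ideal run.* All determinants are prepared correctly, except with probability $4T\eta^{-2}e^{-\ell}=1/32$. By Eq. (3) and Lemma VI.2(a), every $g\in S$ then commutes with every sample.

Now let $\|\rho-\sigma_g\rho\sigma_g\|_2^2\ge\varepsilon$. By Lemma VI.2(b), $g$ commutes with one sample with probability at most $(1+e^{-2})/2<2^{-1/2}$. The probability that some such $g$ survives is at most $4^n2^{-T/2}=1/32$. If none survives, Eq. (1) bounds the loss by $\varepsilon/2$.

*The offset.* Let $Z=\sum_{i,j}p_i/(p_i-\theta_j)^2$ and $\zeta=\eta^2/128$. Only eigenvalues above $\eta/2$ can lie within $\zeta$ of a threshold, and there are at most $2/\eta$ of them. Each does so with probability at most $2\zeta/\eta$, for a total of at most $1/32$.

Since $\theta_j$ is uniform on $[j\eta,(j+1)\eta]$, the terms of $Z$ with $|p_i-\theta_j|\ge\zeta$ have total expectation at most

$$\sum_i\frac{p_i}\eta\int_{|y|\ge\zeta}\frac{dy}{y^2}=\frac{256}{\eta^3}.$$

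By Markov's inequality, $Z\le2^{13}/\eta^3$ except with total probability $1/16$.

*The sorting error.* For such an offset, $\xi\le8T\ell Z/(M_0\eta^2)\le1/128$. Lemma V.1 adds at most $1/8$, so the total failure probability is at most $1/4$. Lemma III.2 completes the proof. ∎

**Corollary VII.1.** *Suppose all fidelities of a Pauli channel have modulus at least a known $f>0$. Whatever its total error probability, a joint learner solves Problem II.1 in time $\mathrm{poly}(n,1/f,1/\varepsilon,\log(1/\delta))$.*

*Proof.* Here $S=\mathrm{Stab}(\psi)$ and $\Delta\gamma_\rho\ge f^2\Delta\gamma_\psi$. Apply Theorem II.4 with accuracy $f^2\varepsilon$. ∎

This covers independent single-qubit depolarizing noise of rate $O(\log n/n)$, whose total error probability can tend to one.

## VIII. Lower Bounds

Both lower bounds use one observation. Under depolarizing noise, the group $\{0,g\}$ has loss $(1-\lambda)^2(1-\langle\sigma_g\rangle_\psi^2)/2$. A valid output therefore satisfies

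$$g\in\tilde S\quad\Longrightarrow\quad|\langle\sigma_g\rangle_\psi|\ge1-\frac{2\varepsilon}{(1-\lambda)^2}. \tag{11}$$

We write $Z^z$ for the $Z$-type Pauli with support $z$.

### A. Number of Copies

*Proof of the lower bound in Theorem II.3.* We may give the learner noiseless copies, since it can add the noise itself.

For a stabilizer state, a valid output equals $S$. The $2^{\binom n2}$ graph states have distinct groups, and each copy carries at most $n$ bits by Holevo's bound. Fano's inequality gives $\Omega(n)$ copies.

Next put $a=3\varepsilon/(1-\lambda)^2\le1/2$. For a subspace $V\subseteq\mathbb F_2^{t-1}$ with uniform superposition $|V\rangle$, consider

$$\bigl(\sqrt{1-a}\,|0\rangle|0^{t-1}\rangle+e^{i\varphi}\sqrt a\,|1\rangle|V\rangle\bigr)\otimes|0^{n-t}\rangle .$$

This state has nullity at most $t$. On the middle $t-1$ qubits, $Z^z$ has expectation $1$ if $z\in V^\perp$, and $1-a$ otherwise. By Eq. (11), a valid output determines $V$.

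Average $M$ copies over $\varphi$. The result is a mixture, over $j\sim\mathrm{Binomial}(M,a)$, of images of $|V\rangle^{\otimes j}$ under isometries that do not depend on $V$. It carries at most $Ma(t-1)$ bits about $V$. There are at least $2^{\lfloor(t-1)^2/4\rfloor}$ subspaces, so Fano's inequality gives $M=\Omega(t/a)$ for $t\ge4$.

For $t<4$, Eq. (11) shows that the learner distinguishes $|0\rangle$ from $\sqrt{1-a}|0\rangle+\sqrt a|1\rangle$ on the first qubit. This takes $\Omega(1/a)$ copies. ∎

### B. Hardness for Bounded-Copy Measurements

*Proof idea.* We hide the LPN secret as the only nontrivial $Z$-type stabilizer of an otherwise random state. A bounded-copy learner cannot notice if the random part is redrawn in every round, and the averaged input can be simulated from LPN samples.

*Proof of Theorem II.5.* Take $n=t+1$ and depolarizing noise. The Pauli case follows by appending noiseless qubits in the state $|0\rangle$.

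We use Lévy's lemma [23]. An $L$-Lipschitz function of a Haar-random unit vector in $\mathbb C^D$ deviates from its mean by more than $\beta$ with probability at most $2\exp(-c_0D\beta^2/L^2)$, for an absolute constant $c_0>0$.

*The instance.* For the secret $s$, put $v=(s,1)$ and $V=\{x\in\mathbb F_2^n:v\cdot x=0\}$. An LPN sample is uniform on $V$ with probability $1-p$, and uniform on its complement otherwise. Let $\phi$ be Haar-random in $\operatorname{span}\{|x\rangle:x\in V\setminus\{0\}\}$, and set

$$|\psi\rangle=\sqrt{1-a}\,|0^n\rangle+\sqrt a\,|\phi\rangle .$$

Take $a=5\varepsilon/(1-\lambda)^2$ in part (a), and $a=1$ in part (b). The operator $Z^v$ stabilizes $\psi$, so $\nu\le t$.

By Lévy's lemma, with probability $1-o(1)$, every $z\notin\{0,v\}$ has $|\langle Z^z\rangle_\phi|\le1/2$, and hence $|\langle Z^z\rangle_\psi|\le1-a/2$. By Eq. (11), $Z^v$ is then the only nontrivial $Z$-type element of a valid output. Linear algebra recovers $s$ from that output.

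*Redrawing the state.* Let $\bar\rho_k=\mathbb E_\phi\,\rho^{\otimes k}$ and $\beta=2^{-t/4}$. Before a given round, the learner's memory is a string $y$ of $B=\mathrm{poly}(t)$ bits. Except with probability $\beta$, this string satisfies $\Pr[y]\ge\beta2^{-B}$. The law of $\phi$ given $y$ then has density at most $2^B/\beta$ relative to Haar measure.

For any $0\le O\le I$, the function $\phi\mapsto\operatorname{tr}(O\rho^{\otimes k})$ is $k$-Lipschitz. Given $y$, it deviates from its Haar mean by more than $\beta$ with probability at most

$$2^{B+1}\beta^{-1}\exp\bigl(-\Omega(2^{t/2}/k^2)\bigr)\le\beta$$

for large $t$. Thus $\mathbb E[\rho^{\otimes k}\mid y]$ is within trace distance $2\beta$ of $\bar\rho_k$. Replacing the input of the round by $\bar\rho_k$ changes the law of the next memory by at most $3\beta$. These errors sum to $o(1)$ over polynomially many rounds. It remains to simulate independent rounds on $\bar\rho_k$.

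*Part (a).* Here $k=2$. Label the Bell state $2^{-n/2}\sum_x(-1)^{z\cdot x}|x,x+u\rangle$ by $(u,z)$. We neglect errors $O(2^{-t})$ in each round.

The state $\mathbb E\,\psi^{\otimes2}$ is a mixture of $|0^n,0^n\rangle$, with weight $(1-a)^2$, and states $(|x,x'\rangle+|x',x\rangle)/\sqrt2$ with $x+x'$ uniform on $V$. The latter give $u=x+x'$ and a uniform $z$ subject to $z\cdot u=0$. If either copy is depolarized, the outcome is uniform. The outcome law therefore has three components.

1. With weight $w_1=(1-\lambda)^2(2a-a^2)\le10\varepsilon$, $u$ is uniform on $V$ and $z$ is uniform subject to $z\cdot u=0$.
2. With weight $w_2=(1-(1-\lambda)^2)/2\in[\lambda/2,\lambda]$, $u$ is uniform on $\mathbb F_2^n$ and $z$ is uniform subject to $z\cdot u=0$.
3. The remainder is an explicit distribution that does not depend on $s$.

In the first two components together, $u$ is an LPN sample of noise rate

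$$\frac{w_2}{2(w_1+w_2)}\ge\frac\lambda{44\varepsilon}.$$

Noise can be added to LPN samples, so the outcome can be simulated from samples of $\mathrm{LPN}(t,\lambda/(44\varepsilon))$.

*Part (b).* For distinct strings $x_1,\dots,x_k$, define an isometry on the $k!$-dimensional space of permutations by $J_x|\pi\rangle=|x_{\pi(1)},\dots,x_{\pi(k)}\rangle$. It is efficiently implementable for constant $k$. We neglect errors $O_k(2^{-t})$, including collisions among random strings.

Expand $\bar\rho_k$ according to the set of depolarized copies. These copies hold uniform basis strings. The others are maximally mixed on a symmetric subspace, so they hold the symmetrization of independent uniform strings from $V$. Grouping terms by the bits $e_i=v\cdot x_i$ gives

$$\bar\rho_k\approx\sum_{e\in\mathbb F_2^k}\ \mathbb E_{x:\,v\cdot x_i=e_i}\ J_xR_eJ_x^\dagger . \tag{12}$$

The matrices $R_e\ge0$ depend only on $k$ and $\lambda$, and their traces sum to one. The term in which all copies are depolarized is invariant under relabeling the strings. We may therefore represent it by multiples of the identity matrix, which gives $R_e\ge(\lambda/2)^kI/k!$ for every $e$.

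Consider the linear system

$$R_e=\sum_{e'\in\mathbb F_2^k}p^{|e+e'|}(1-p)^{k-|e+e'|}A_{e'},$$

where $|\cdot|$ is Hamming weight. At $p=0$ its solution is $A_e=R_e$. By continuity, the solution remains positive definite for some constant $p>0$, and its traces still sum to one.

Draw $e'$ with probability $\operatorname{tr}A_{e'}$. Take $k$ samples of $\mathrm{LPN}(t,p)$ and add $e'_i$ to the last bit of the $i$th, obtaining $x_1,\dots,x_k$. Prepare $J_xA_{e'}J_x^\dagger/\operatorname{tr}A_{e'}$. The average state is the right-hand side of Eq. (12).

In both parts, the simulated learner recovers $s$ with probability at least $3/4-o(1)$. ∎

## IX. Conclusion and Outlook

The exponential cost of learning noisy stabilizer structure can be avoided. Under depolarizing noise of any fixed strength, Bell samples give polynomial time for $t\le n^{1-c}$. Joint measurements give polynomial time for every mixed state, and they restore the noise-free copy complexity under depolarizing or Pauli noise of fixed strength. Under LPN, bounded-copy measurements cannot achieve this generality.

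Three gaps remain. Theorem II.2 is only quasipolynomial when $t$ is proportional to $n$ and $\varepsilon=1/\mathrm{poly}(n)$, and its exponent grows as $\lambda\to1$. We have no matching lower bounds for the powers $\Gamma^{-4}$ and $\varepsilon^{-5}$ in Theorems II.3 and II.4. Finally, Theorem II.5(b) treats constant $k$, and it is open how fast the number of jointly measured copies must grow before polynomial time becomes possible.
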